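# The Optimal Residual Rate of Deterministic Minimum-norm Methods for Infinite-dimensional Variational Inequalities with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the evaluation points of a deterministic method can approach the solution set of a variational inequality with an error bound, if they must converge to the minimum-norm solution. In an infinite-dimensional Hilbert space the optimal order is $n^{-3/2}$. For every such method we construct a monotone Lipschitz problem with a global error bound on which the $n$th evaluation point is at distance at least $n^{-3/2}/12$ from the solution set for infinitely many $n$. We attain this order with a self-adaptive projection method of fixed memory. It converges strongly to the minimum-norm solution of every solvable Lipschitz pseudomonotone problem whose operator is monotone or has a weakly lower semicontinuous norm. In contrast, neither the minimum-norm method of Thong, Anh, Dung and Linh nor any minimum-norm method with prescribed coefficients, started at the origin, can guarantee an exponent larger than one.

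**Keywords** Variational inequality · Minimum-norm solution · Pseudomonotone operator · Error bound · Lower bound

**Mathematics Subject Classification** 47H09 · 47J20 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$ be Lipschitz continuous. The problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We write $S$ for its solution set, $z=P_S(0)$ for the minimum-norm solution, and $R(x)=\|x-P_C(x-Fx)\|$ for the residual.

Thong et al. (2023) proposed the following scheme for computing $z$:

$$\begin{cases}u_n=(1-\gamma_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ q_n=P_C(u_n-\tau_nFu_n),\\ T_n=\{x:\langle u_n-\tau_nFu_n-q_n,x-q_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(u_n-\tau_nFq_n).\end{cases}\tag{2}$$

Here $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\theta_n\|x_n-x_{n-1}\|=o(\gamma_n)$, and the self-adaptive steps $\tau_n$ have a positive limit. They proved that $x_n\to z$ if $F$ is pseudomonotone and $\|F(\cdot)\|$ is weakly lower semicontinuous. They also obtained a linear rate. That rate belongs to a second algorithm, which lacks the factor $1-\gamma_n$, and it assumes strong pseudomonotonicity, so that there is only one solution to choose from.

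The usual hypothesis that allows both linear rates and many solutions is the *error bound*

$$\operatorname{dist}(x,S)\le\kappa R(x)\quad\text{for all }x\text{ in a neighbourhood of }z. \tag{3}$$

It holds for strongly pseudomonotone problems and for finite-dimensional affine problems on polyhedra. Error bounds of this type give linear convergence of the extragradient method to some solution (Tseng 1995). Since always $R(x)\le(2+L)\operatorname{dist}(x,S)$, where $L$ is the Lipschitz constant, the residual and the distance to $S$ have the same order under (3). We ask how much of the linear rate survives when the limit has to be $z$.

For monotone problems, the anchoring of Halpern (1967) gives residuals of order $1/n$; see Diakonikolas (2020), Lieder (2021) and Chen (2026). Restarting gives faster rates under growth conditions (Park and Ryu 2022), but discards the original anchor. The adaptive Halpern iteration of He et al. (2025) converges strongly and can be geometrically fast, but their Example 3.1 shows that it can miss the projection of the anchor. Accelerated Tikhonov methods (Attouch and László 2021) require $F$ to be a gradient. We know of no earlier lower bound for our question, and of no minimum-norm method for general monotone problems with a residual exponent above one under (3) alone.

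We prove the following results.

- In infinite dimensions, no deterministic minimum-norm method guarantees a residual $o(n^{-3/2})$ under (3). This remains true on problems where one evaluation of $F$ yields an exact solution (Theorem 4.2).
- A method with a moving anchor converges strongly to $z$ under the hypotheses of Thong et al. (2023), and has residual $O(n^{-3/2})$ under (3). It needs neither $L$ nor $\kappa$ (Theorems 3.1 and 4.1).
- Scheme (2) and minimum-norm methods with prescribed coefficients cannot guarantee any summable nonincreasing rate (Sect. 5).

All rates refer to the points at which $F$ is evaluated, such as $u_n$ and $q_n$ in (2). These are the points whose residual a method observes. The lower bounds do not apply to post-processed outputs.

Section 2 collects the tools. Section 3 presents the method and proves its convergence. Section 4 contains the matching upper and lower bounds, and Sect. 5 treats fixed anchors and prescribed coefficients.

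## 2 Preliminaries

**Definition 2.1** An operator $F:H\to H$

- is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
- is *firmly nonexpansive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y$, or equivalently if $I-2F$ is nonexpansive;
- has the *$*$-property* if $x_n\rightharpoonup x$ implies $\|Fx\|\le\liminf\|Fx_n\|$.

A firmly nonexpansive operator is monotone and $1$-Lipschitz.

**Lemma 2.1** (Cottle and Yao 1992) *If $F$ is continuous and pseudomonotone, then $S=\{s\in C:\langle Fx,x-s\rangle\ge0\ \ \forall x\in C\}$. In particular, $S$ is closed and convex.*

**Lemma 2.2** (Kirszbraun's theorem; Valentine 1945) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next two facts are standard.

**Lemma 2.3** *Let $u\in H$, $\tau>0$, $q=P_C(u-\tau Fu)$ and $d=u-q-\tau(Fu-Fq)$. Then*

(i) $\langle d,x-q\rangle\le\tau\langle Fq,x-q\rangle$ *for all $x\in C$;*

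(ii) $\|u-q\|\ge\min\{1,\tau\}R(u)$.

*Proof* Part (i) restates the characterization of $P_C$. For (ii), put $e_t=u-P_C(u-tFu)$. The vector $e_t/t-Fu$ is normal to $C$ at $u-e_t$, so $\langle e_\tau/\tau-e_1,e_1-e_\tau\rangle\ge0$. The Cauchy–Schwarz inequality gives $(\|e_\tau\|-\|e_1\|)(\|e_\tau\|-\tau\|e_1\|)\le0$. ∎

Our lower bounds hold already for $C=H$, where $S=F^{-1}(0)$.

**Definition 2.2** A *deterministic method* is a sequence of arbitrary maps $\Phi_n:H^{n-1}\to H$, $n\geq1$. Its *evaluation points* on $F$ are $y_n=\Phi_n(Fy_1,\dots,Fy_{n-1})$. It has *prescribed coefficients* if $y_n=-\sum_{k<n}h_{n,k}Fy_k$ for real numbers $h_{n,k}$ independent of $F$; such a method starts at $y_1=0$.

## 3 Main Results

The convergence analysis uses four conditions.

**Condition 1** $C$ is nonempty, closed and convex.

**Condition 2** $F$ is pseudomonotone and $L$-Lipschitz on $H$.

**Condition 3** $S\neq\emptyset$.

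**Condition 4** $F$ is monotone or has the $*$-property.

Scheme (2) pulls each iterate towards $0$, which displaces it by about $\gamma_n\|z\|$. We pull it instead towards the minimum-norm point $w_n$ of an outer approximation of $S$. The displacement is then $\gamma_n\|x_n-w_n\|$, and both factors tend to zero.

**Algorithm 1**

*Initialization.* Choose $\tau_1>0$ and $\mu\in(0,1)$. Put $x_1=w_1=0$, $\ell_1=0$ and $\gamma_n=2/(n+1)$.

*Step 1.* Compute

$$u_n=(1-\gamma_n)x_n+\gamma_nw_n,\qquad q_n=P_C(u_n-\tau_nFu_n),\qquad d_n=u_n-q_n-\tau_n(Fu_n-Fq_n).$$

*Step 2.* With $E_n=\{x:\langle d_n,x-q_n\rangle\le0\}$, compute

$$x_{n+1}=P_{E_n}u_n,\qquad\delta_n=\|x_{n+1}-u_n\|,\qquad\ell_{n+1}=(1-\gamma_n)\ell_n+\gamma_n\|w_n\|^2+\delta_n^2 .$$

*Step 3.* Compute $w_{n+1}=P_{E_n\cap W_n\cap X_{n+1}}(0)$, where

$$W_n=\{x:\|x-w_n\|^2\le\|x\|^2-\|w_n\|^2\},\qquad X_n=\{x:\|x-x_n\|^2\le\|x\|^2-\ell_n\}.$$

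*Update.* Put $\tau_{n+1}=\min\{\tau_n,\ \mu\|u_n-q_n\|/\|Fu_n-Fq_n\|\}$ if $Fu_n\ne Fq_n$, and $\tau_{n+1}=\tau_n$ otherwise.

**Remark 3.1** Each of $E_n,W_n,X_n$ is given by one linear inequality, so Step 3 reduces to a quadratic program in three variables. As in (2), an iteration uses two values of $F$ and one projection onto $C$.

The direction $d_n$ is that of Solodov and Tseng (1996), and the step rule is that of Yang and Liu (2019). The set $W_n$ goes back to Haugazeau (1968); see also Solodov and Svaiter (2000). Evaluating at a running average of auxiliary points resembles the subgradient method of Nesterov and Shikhman (2015). Moving anchors of another kind appear in Alcala et al. (2023).

**Lemma 3.1** *Under Conditions 1–3, Algorithm 1 is well defined, $S\subset E_n\cap W_n\cap X_n$ for all $n$, and $\tau_n\ge\min\{\tau_1,\mu/L\}$. With $\nu=(1+\mu)/2$, for all large $n$,*

$$\|d_n\|\le2\|u_n-q_n\|,\qquad\|u_n-q_n\|\le\frac{1+\nu}{1-\nu}\,\delta_n. \tag{4}$$

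*Proof* Lemmas 2.1 and 2.3(i) give $S\subset E_n$. We have $W_1=X_1=H$. If $S\subset W_n\cap X_n$ and $s\in S$, then

$$\|x_{n+1}-s\|^2\le\|u_n-s\|^2-\delta_n^2\le(1-\gamma_n)\|x_n-s\|^2+\gamma_n\|w_n-s\|^2-\delta_n^2\le\|s\|^2-\ell_{n+1}. \tag{5}$$

Thus $S\subset X_{n+1}$ and $w_{n+1}$ exists. The characterization of the projection gives $\langle w_{n+1},s-w_{n+1}\rangle\ge0$, which means $s\in W_{n+1}$.

The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L\}$, so $\tau_n/\tau_{n+1}\to1$. Hence $\tau_n\|Fu_n-Fq_n\|\le\nu\|u_n-q_n\|$ for large $n$. For these $n$ we have $\|d_n\|\le(1+\nu)\|u_n-q_n\|$ and, since $x_{n+1}\in E_n$,

$$(1-\nu)\|u_n-q_n\|^2\le\langle d_n,u_n-q_n\rangle\le\langle d_n,u_n-x_{n+1}\rangle\le(1+\nu)\|u_n-q_n\|\delta_n .$$

This proves (4). ∎

**Theorem 3.1** *Under Conditions 1–4, the sequences $\{x_n\}$, $\{w_n\}$, $\{u_n\}$ and $\{q_n\}$ of Algorithm 1 converge strongly to $z$.*

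*Proof* We proceed in three claims.

**Claim 1.** $\delta_n\to0$ and $\|x_n-w_n\|\to0$.

The inclusions $z\in W_n$, $w_{n+1}\in W_n$ and $w_n\in X_n$ read

$$\|z-w_n\|^2\le\|z\|^2-\|w_n\|^2,\quad\|w_{n+1}-w_n\|^2\le\|w_{n+1}\|^2-\|w_n\|^2,\quad\|w_n-x_n\|^2\le\|w_n\|^2-\ell_n. \tag{6}$$

So $\|w_n\|$ is nondecreasing and $\ell_n\le\|w_n\|^2\le\|z\|^2$. Moreover,

$$\ell_{n+1}-\ell_n=\gamma_n(\|w_n\|^2-\ell_n)+\delta_n^2\ge0 .$$

Therefore $\{\ell_n\}$ converges and both terms on the right are summable. The sequence $\|w_n\|^2-\ell_n$ converges, and its limit is $0$ because $\sum\gamma_n=\infty$. The claim follows from (6).

**Claim 2.** Every weak cluster point $\bar u$ of $\{u_n\}$ lies in $S$.

We follow the argument of Thong et al. (2023). By Claim 1, $\{u_n\}$ is bounded, and (4) gives $u_n-q_n\to0$ and $d_n\to0$. Pass to a subsequence with $q_n\rightharpoonup\bar u\in C$, and fix $x\in C$. By Lemma 2.3(i),

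$$\varepsilon_n:=\max\{0,-\langle Fq_n,x-q_n\rangle\}\to0.$$

If $F$ is monotone, then $\langle Fx,x-q_n\rangle\ge-\varepsilon_n$, so $\langle Fx,x-\bar u\rangle\ge0$.

Now let $F$ have the $*$-property. If $F\bar u=0$, then $\bar u\in S$. Otherwise $\liminf\|Fq_n\|>0$, so $x_n'=x+\varepsilon_nFq_n/\|Fq_n\|^2\to x$. Since $\langle Fq_n,x'_n-q_n\rangle\ge0$, pseudomonotonicity gives $\langle Fx_n',x_n'-q_n\rangle\ge0$. In the limit, again $\langle Fx,x-\bar u\rangle\ge0$. Lemma 2.1 proves the claim.

**Claim 3.** $u_n\to z$.

By Claim 1, $u_n-w_n\to0$, so $\limsup\|u_n\|\le\|z\|$. By Claim 2, the only weak cluster point is then $z$. Weak convergence and this bound on the norms give strong convergence. The other three sequences differ from $\{u_n\}$ by null sequences. ∎

## 4 Convergence Rate

### 4.1 The upper bound

**Theorem 4.1** *Assume Conditions 1–4 and the error bound (3). Then Algorithm 1 satisfies*

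$$\sum_{k=1}^nk^4\big(\operatorname{dist}(u_k,S)^2+\operatorname{dist}(q_k,S)^2\big)=O(n). \tag{7}$$

*In particular, $\operatorname{dist}(u_n,S)+\operatorname{dist}(q_n,S)=O(n^{-3/2})$. Also, $\|u_n-z\|=O(n^{-1/2})$.*

*Proof* By Theorem 3.1, (3) applies to $u_n$ for large $n$. By Lemma 2.3(ii), (4) and (5), there are $K$ and $n_0$ such that

$$\operatorname{dist}(x_{n+1},S)\le\operatorname{dist}(u_n,S)\le K\delta_n,\qquad\operatorname{dist}(q_n,S)\le K\delta_n\qquad\forall n\ge n_0. \tag{8}$$

Put $A_k=k(k+1)/2$ and

$$g_k=A_k(x_{k+1}-u_k),\qquad\sigma_k=A_k\operatorname{dist}(x_{k+1},S),\qquad\eta_k=k\|w_{k+1}-w_k\|,\qquad D_k=\|z\|^2-\|w_k\|^2 .$$

Then $\sigma_0=0$, and $\sigma_k\le K\|g_k\|$ for $k\ge n_0$. Since $\gamma_k=k/A_k$,

$$A_kx_{k+1}=A_{k-1}x_k+kw_k+g_k. \tag{9}$$

We shall bound each of the sums

$$B_n=\sum_{k=1}^n\|g_k\|^2,\qquad\Sigma_n=\sum_{k=1}^nkD_k$$

in terms of the other. Fix a positive integer $M\ge4K^2$.

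**Claim 1.** If $0\le j<m\le j+M$, then

$$\sum_{k=j+1}^m\|g_k\|^2\le2\sigma_j^2+4M^4\sum_{k=j+1}^m\eta_k^2 .$$

Let $s=P_Sx_{j+1}$ and $V=\sum_{k=j+1}^m\eta_k$. For $j\le k\le m$ define

$$e_k=A_kx_{k+1}-A_js-\sum_{i=j+1}^kiw_i .$$

Then $\|e_j\|=\sigma_j$, and $e_k=e_{k-1}+g_k$ for $k>j$ by (9). For such $k$, both $s$ and $w_{k+1}$ lie in $E_k$. Hence so does $y=\big(A_js+(A_k-A_j)w_{k+1}\big)/A_k$, and $\langle g_k,x_{k+1}-y\rangle\le0$. Now

$$e_k=A_k(x_{k+1}-y)+\sum_{i=j+1}^ki(w_{k+1}-w_i),\qquad i\|w_{k+1}-w_i\|\le\sum_{l=i}^k\eta_l\le V .$$

It follows that $\langle g_k,e_k\rangle\le MV\|g_k\|$, and so

$$\|e_{k-1}\|^2-\|e_k\|^2=\|g_k\|^2-2\langle g_k,e_k\rangle\ge\tfrac12\|g_k\|^2-2M^2V^2 .$$

Summing over $k$ and using $V^2\le M\sum_{k=j+1}^m\eta_k^2$ proves the claim.

**Claim 2.** $B_n\le16M^4\Sigma_n+c$, where $c=4\sum_{j<n_0}\sigma_j^2$.

Apply Claim 1 with $j=\max\{i,0\}$ and $m=\min\{i+M,n\}$ for $i=1-M,\dots,n-1$. Each $k\in\{1,\dots,n\}$ lies in exactly $M$ of these windows. Adding the inequalities gives

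$$MB_n\le2K^2B_n+\frac c2+4M^5\sum_{k=1}^n\eta_k^2 .$$

By (6) and summation by parts,

$$\sum_{k=1}^n\eta_k^2\le\sum_{k=1}^nk^2(D_k-D_{k+1})\le2\Sigma_n.$$

Since $2K^2\le M/2$, the claim follows.

**Claim 3.** $\Sigma_n\le2(1+K)\|z\|\sqrt{nB_n}$ for $n\ge n_0$.

Every point of $S$ has norm at least $\|z\|$. Together with (9), this gives

$$A_n\|z\|-\sigma_n\le A_n\|x_{n+1}\|\le\sum_{k=1}^nk\|w_k\|+\sum_{k=1}^n\|g_k\| .$$

Thus $\sum_{k\le n}k(\|z\|-\|w_k\|)\le(1+K)\sqrt{nB_n}$. It remains to note that $D_k\le2\|z\|(\|z\|-\|w_k\|)$.

Claims 2 and 3 yield $B_n\le32M^4(1+K)\|z\|\sqrt{nB_n}+c$. Hence $B_n=O(n)$, and then $\Sigma_n=O(n)$. As $\|g_k\|=A_k\delta_k$, (8) gives (7). Finally, (5) and (6) give

$$A_n\|x_{n+1}-z\|^2\le A_n\|u_n-z\|^2\le A_{n-1}\|x_n-z\|^2+nD_n,$$

so $\|u_n-z\|^2\le\Sigma_n/A_n=O(1/n)$. ∎

### 4.2 The lower bound

The hard problems are products of reflections, as in the relaxation method of Motzkin and Schoenberg (1954). For $a\ne0$ and $b\in\mathbb R$, let

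$$J_{a,b}\,x=x+2\,\frac{\max\{0,b-\langle a,x\rangle\}}{\|a\|^2}\,a .$$

This map equals $2P-I$, where $P$ is the projection onto $\{x:\langle a,x\rangle\ge b\}$. It is nonexpansive, takes values in that half-space, and fixes each of its points.

**Definition 4.1** An *acute list* is a finite or infinite sequence of pairs $(a_i,b_i)$ such that $a_i\neq0$, $b_i>0$, $\langle a_i,a_j\rangle\ge0$ for all $i,j$, and

$$Q=\{x:\langle a_i,x\rangle\ge b_i\ \ \forall i\}\ne\emptyset .$$

**Lemma 4.1** *For an acute list, let $Tx$ be the last term, or the limit, of the sequence $x^k=J_{a_k,b_k}\cdots J_{a_1,b_1}x$. Then $T$ is a well-defined nonexpansive retraction of $H$ onto $Q$. The operator $F=(I-T)/2$ is firmly nonexpansive, its zero set is $Q$, and*

$$\operatorname{dist}(x,Q)\le2\|Fx\|\quad\forall x\in H .$$

*If the list is finite, $F$ is weakly sequentially continuous.*

*Proof* We have $x^k=x+\sum_{i\le k}\lambda_ia_i$ with $\lambda_i\ge0$. Since $\langle a_i,a_j\rangle\ge0$, an inequality stays satisfied once it is satisfied. Thus $x^k$ satisfies the first $k$ inequalities. For the same reason,

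$$\|x^l-x^k\|^2\le\|x^l-x\|^2-\|x^k-x\|^2\quad\text{for }l>k.$$

The sequence is bounded, because its distance to any point of $Q$ does not increase. For an infinite list it is therefore Cauchy. So $T$ is nonexpansive, maps into $Q$ and fixes $Q$. In particular $\operatorname{dist}(x,Q)\le\|x-Tx\|$. For a finite list, $Fx$ is a continuous function of the finitely many numbers $\langle a_i,x\rangle$. ∎

We call $F$ the *operator of the list*. With $C=H$ it satisfies Conditions 1–4 with $L=1$, and (3) holds on all of $H$ with $\kappa=2$. A single evaluation solves the variational inequality, since $x-2Fx\in S$ for every $x$.

**Theorem 4.2** *Let $H$ be infinite-dimensional and $C=H$. Consider a deterministic method whose evaluation points converge weakly to the minimum-norm solution for the operator of every finite acute list. Then there is an acute list whose operator has $1\le\|z\|\le2$ and produces evaluation points with*

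$$\operatorname{dist}(y_n,S)\ge\frac1{12}\,n^{-3/2}\quad\text{for infinitely many }n .$$

The proof first hides a displacement of order $N^{-1/2}$ from the method for $N$ evaluations. The method must cover this displacement later, so at some time $n$ it advances by order $n^{-3/2}$. We then add a half-space that makes this advance leave the solution set.

*Proof* For a given list, call $p_k=Ty_k$ the $k$th *answer*. We use the following observation repeatedly. If we append a half-space containing $p_1,\dots,p_{k-1}$, then these answers and the points $y_1,\dots,y_k$ do not change.

All our lists begin with $(a_1,1)$, where $\|a_1\|=1$. Put $p_0=2a_1$. Call a finite acute list *unfinished at time $m$* if

$$p_0\in Q\quad\text{and}\quad P_Q(0)\notin\operatorname{conv}\{p_0,\dots,p_m\}.$$

The list consisting of $(a_1,1)$ alone is unfinished at time $0$. In Claims 1–3, fix a list that is unfinished at time $m$, with set $Q$ and retraction $T$.

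**Claim 1.** There is $c\in\operatorname{int}Q$ with $\langle c,p_k-c\rangle\ge0$ for $0\le k\le m$.

The compact set $P=\operatorname{conv}\{p_0,\dots,p_m\}\subset Q$ does not contain $P_Q(0)$. So for $t>1$ close to $1$, the point $w=tP_Q(0)$ has smaller norm than every point of $P$. It lies in $\operatorname{int}Q$ because all $b_i>0$. Let $c$ be the minimum-norm point of $\operatorname{conv}(P\cup\{w\})$. It satisfies the required inequalities. Since $c\notin P$, it gives positive weight to $w$, and so $c\in\operatorname{int}Q$.

Put $r=\|c\|\ge1$ and $e=c/r$. Choose $N\ge1$ so that $Q$ contains the closed ball with centre $c$ and radius $r/\sqrt{2N+1}$.

**Claim 2.** There are orthonormal vectors $v_1,\dots,v_{2N}$, orthogonal to $e$ and to all old normals $a_j$, such that appending $(e+v_1,r),\dots,(e+v_{2N},r)$ gives an acute list with the following properties.

(a) The points $p_0,\dots,p_m$ are unchanged and lie in the new set $Q'$.

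(b) For $0\le k\le m+N$ we have $\langle e,p_k\rangle\ge r$, and $p_k\perp v_i$ for all $i>N$.

(c) The minimum-norm point of $Q'$ is $z'=\dfrac r{2N+1}\displaystyle\sum_{i=1}^{2N}(e+v_i)$.

Suppose that $i-1$ pairs have been appended. Let $T^{(i-1)}$ be the current retraction, and assume $\langle e,p_k\rangle\ge r$ for $0\le k<m+i$. For $i=1$ this is Claim 1. Put $y=T^{(i-1)}y_{m+i}$. Choose a unit vector $v_i$ orthogonal to the old normals and to

$$e,\quad v_1,\dots,v_{i-1},\quad p_0,\dots,p_{m+i-1},\quad y.$$

The half-space $\langle e+v_i,x\rangle\ge r$ contains $p_0,\dots,p_{m+i-1}$. After it is appended, the next answer is

$$p_{m+i}=y+\max\{0,r-\langle e,y\rangle\}(e+v_i),$$

so $\langle e,p_{m+i}\rangle\ge r$. This completes the induction and gives (a) and (b).

The list is acute because $\langle e,a_j\rangle\ge b_j/r>0$ for each old pair, and $\langle e+v_i,e+v_l\rangle\ge1$.

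The point $z'$ satisfies the $2N$ new inequalities with equality and is a positive combination of their normals. Hence it is the minimum-norm point of their intersection. Since $\|z'-c\|=r/\sqrt{2N+1}$, it also lies in $Q$. This proves (c).

**Claim 3.** Appending one more pair gives an acute list, with set $Q''$, that keeps $p_0,\dots,p_m$, is unfinished at some time $n>m$, and satisfies $\operatorname{dist}(y_n,Q'')\ge n^{-3/2}/12$.

Run the method on the list of Claim 2, with retraction $T'$. By hypothesis $y_k\rightharpoonup z'$, so $p_k=T'y_k\rightharpoonup z'$ by Lemma 4.1. Define

$$a=e-\frac1{\sqrt N}\sum_{i=N+1}^{2N}v_i,\qquad t_k=r-\frac1{2\sqrt N}+\frac1{2\sqrt k}\quad(k\ge N).$$

Then $\|a\|=\sqrt2$, and $\{t_k\}$ decreases from $t_N=r$. By (b), $\langle a,p_k\rangle\ge r$ for $k\le m+N$. By (c),

$$\langle a,z'\rangle=r-r\,\frac{1+\sqrt N}{2N+1}<r-\frac1{2\sqrt N}=\lim_{k\to\infty} t_k. \tag{10}$$

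Hence there is a first $n>m+N$ with $\langle a,p_n\rangle<t_n$. For all $0\le k<n$ we have $\langle a,p_k\rangle\ge t_{n-1}$.

Append $(a,b)$ with $b=(t_{n-1}+t_n)/2>0$. The new half-space contains $p_0,\dots,p_{n-1}$, so these points and $y_1,\dots,y_n$ do not change. The list stays acute, since $\langle a,a_j\rangle=\langle e,a_j\rangle>0$ for the old normals and $\langle a,e+v_i\rangle\ge1-N^{-1/2}\ge0$. As $T'$ is nonexpansive and fixes $Q''$,

$$\operatorname{dist}(y_n,Q'')\ge\operatorname{dist}(T'y_n,Q'')\ge\frac{b-t_n}{\sqrt2}=\frac{(n-1)^{-1/2}-n^{-1/2}}{4\sqrt2}\ge\frac{n^{-3/2}}{8\sqrt2}\ge\frac{n^{-3/2}}{12}.$$

The new $n$th answer is the mirror image of $T'y_n$ in the hyperplane $\langle a,x\rangle=b$. Like $p_0,\dots,p_{n-1}$, it satisfies $\langle a,x\rangle>b$. On the other hand, $P_{Q''}(0)$ lies on this hyperplane. Otherwise it would minimize the norm on $Q'$ locally, hence globally, and would equal $z'$, which is excluded by (10). So the new list is unfinished at time $n$.

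**Claim 4.** Repeating Claims 1–3 indefinitely gives the required list.

We obtain an infinite list and times $n_1<n_2<\cdots$. Every half-space contains $p_0$, so the list is acute and $1\le\|z\|\le2$. Every half-space appended after stage $j$ contains the answers $p_1,\dots,p_{n_j}$ of that stage. Hence the limit retraction gives these same answers, and the same points $y_1,\dots,y_{n_j}$. Its solution set lies in the set $Q''$ of stage $j$. Thus $\operatorname{dist}(y_{n_j},S)\ge n_j^{-3/2}/12$ for every $j$. ∎

**Remark 4.1** Algorithm 1 is a deterministic method with evaluation points $u_1,q_1,u_2,q_2,\dots$. So Theorems 4.1 and 4.2 match, and the right side of (7) cannot be replaced by $o(n)$. The words "infinitely many" are needed in Theorem 4.2, because a method may spend every second evaluation at the exact solution $Ty_{n-1}$. The construction uses large solution sets and gives no bound for adaptive methods on strongly pseudomonotone problems.

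**Remark 4.2** The choice of fresh orthogonal directions in Claim 2 is the resisting-oracle technique of Nemirovski and Yudin (1983). Hinder and Jiang (2026) also combine finite constructions into asymptotic lower bounds, for optimization problems with no selection requirement.

## 5 Comparison with Other Methods

We first find the limit of scheme (2).

**Proposition 5.1** *Assume Conditions 1–3, the $*$-property and $z\ne0$. For all parameters allowed in Thong et al. (2023, Algorithm 3.1), scheme (2) satisfies*

$$\sum_n\operatorname{dist}(u_n,S)=\infty.$$

*If also (3) holds and $\gamma_{n+1}/\gamma_n\to1$, then $\operatorname{dist}(u_n,S)=O(\gamma_n)$.*

*Proof* By Theorem 3.1 of that paper, $x_n\to z$. Claim 1 of its proof uses only that the reference point is a solution. It gives $c_0>0$ such that, for all large $n$,

$$\|x_{n+1}-s\|^2\le\|u_n-s\|^2-c_0\|u_n-q_n\|^2\quad\forall s\in S. \tag{11}$$

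Taking $s=P_Su_n$ gives $\|x_{n+1}-u_n\|\le2\operatorname{dist}(u_n,S)$. Therefore

$$2\operatorname{dist}(u_n,S)\ge\|x_{n+1}\|-\|u_n\|\ge\|x_{n+1}\|-\|x_n\|+\gamma_n\big(\|z\|-o(1)\big),$$

and summation proves the first assertion.

Under (3), inequality (11) and Lemma 2.3(ii) give $\operatorname{dist}(x_{n+1},S)\le\xi\operatorname{dist}(u_n,S)$ for some $\xi<1$ and all large $n$. Hence $\operatorname{dist}(u_{n+1},S)\le\xi\operatorname{dist}(u_n,S)+O(\gamma_{n+1})$. Division by $\gamma_{n+1}$ proves the second assertion. ∎

No prescribed choice of anchoring, inertia, relaxation or restarts gives a larger exponent. The next theorem applies even to the scalar problem $Gx=(x-1)/2$.

**Theorem 5.1** *Suppose that the evaluation points of a method with prescribed coefficients converge weakly to the minimum-norm zero of every firmly nonexpansive operator on $\ell^2$ that has a zero. Let $G$ act on a separable Hilbert space, with $2G$ firmly nonexpansive and with minimum-norm zero $z\ne0$. Then the evaluation points on $G$ satisfy*

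$$\sum_{n=1}^\infty\ \sup_{k\ge n}\|Gy_k\|=\infty .$$

*Proof* Suppose that $\rho_n=\sup_{k\ge n}\|Gy_k\|$ is summable. We add slowly converging blocks to $G$ and use them to conceal a zero of smaller norm. The blocks are shift operators, of a kind standard in lower bounds; see, e.g., Park and Ryu (2022).

Let $U$ be the right shift on $\ell^2$. For $j\ge1$ put $\lambda_j=1-2^{-j}$. Let $\zeta_j$ be a multiple of $(1,\lambda_j,\lambda_j^2,\dots)$ with $\|\zeta_j\|^2=2^j\rho_{2^{j-1}}$, and define

$$G_jx=\tfrac14(I-\lambda_jU)(x-\zeta_j).$$

By Cauchy condensation, $\sum_j\|\zeta_j\|^2<\infty$. Thus $F=G\oplus G_1\oplus G_2\oplus\cdots$ is well defined on a space isometric to $\ell^2$. The operator $2F$ is firmly nonexpansive, and its minimum-norm zero is $Z=(z,\zeta_1,\zeta_2,\dots)$.

The method acts on each block separately. So its evaluation points $Y_n$ on $F$ have first block $y_n$, and $Y_n\rightharpoonup Z$ by hypothesis.

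The vector $(I-\lambda_jU)\zeta_j$ is supported on the first coordinate. By induction, the block $Y_{n,j}$ belonging to $G_j$ is supported on the first $n-1$ coordinates. Choose $j$ with $2^{j-1}\le n<2^j$. Since $\lambda_j^{2^j}\ge1/4$,

$$\langle FY_n,Y_n-Z\rangle\ge\frac{1-\lambda_j}4\|Y_{n,j}-\zeta_j\|^2\ge\frac{2^{-j}}4\lambda_j^{2(n-1)}\|\zeta_j\|^2\ge\frac{\rho_n}{64}.$$

Take $t\in(0,1)$ with $t\|z\|\le1/128$, and put $Z'=((1-t)z,\zeta_1,\zeta_2,\dots)$. Then

$$\langle FY_n,Y_n-Z'\rangle\ge\langle FY_n,Y_n-Z\rangle-\frac{\rho_n}{128}\ge\frac12\langle FY_n,Y_n-Z\rangle\ge\|FY_n\|^2 .$$

Hence the assignment $Y_n\mapsto Y_n-2FY_n$, $Z'\mapsto Z'$ is well defined and nonexpansive. Let $\widetilde T$ be an extension given by Lemma 2.2, and put $\widetilde F=(I-\widetilde T)/2$. This firmly nonexpansive operator agrees with $F$ at every $Y_n$, so it produces the same evaluation points. Their weak limit $Z$ must then be its minimum-norm zero. But $\widetilde FZ'=0$ and $\|Z'\|<\|Z\|$, a contradiction. ∎

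## References

Alcala JK, Chow YT, Sunkula M (2023) Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359

Attouch H, László SC (2021) Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. arXiv:2104.11987

Chen Z (2026) A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905

Cottle RW, Yao JC (1992) Pseudo-monotone complementarity problems in Hilbert space. J Optim Theory Appl 75:281–295

Diakonikolas J (2020) Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872

Halpern B (1967) Fixed points of nonexpanding maps. Bull Amer Math Soc 73:957–961

Haugazeau Y (1968) Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris

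He S, Xu HK, Dong QL, Mei N (2025) Convergence analysis of the Halpern iteration with adaptive anchoring parameters. arXiv:2505.10807

Hinder O, Jiang Y (2026) Asymptotic lower bounds for continuous optimization. arXiv:2609.34303

Lieder F (2021) On the convergence rate of the Halpern-iteration. Optim Lett 15:405–418

Motzkin TS, Schoenberg IJ (1954) The relaxation method for linear inequalities. Canad J Math 6:393–404

Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nesterov Y, Shikhman V (2015) Quasi-monotone subgradient methods for nonsmooth convex minimization. J Optim Theory Appl 165:917–940

Park J, Ryu EK (2022) Exact optimal accelerated complexity for fixed-point iterations. arXiv:2201.11413

Solodov MV, Svaiter BF (2000) Forcing strong convergence of proximal point iterations in a Hilbert space. Math Program 87:189–202

Solodov MV, Tseng P (1996) Modified projection-type methods for monotone variational inequalities. SIAM J Control Optim 34:1814–1830

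Thong DV, Anh PK, Dung VT, Linh DTM (2023) A novel method for finding minimum-norm solutions to pseudomonotone variational inequalities. Netw Spat Econ 23:39–64

Tseng P (1995) On linear convergence of iterative methods for the variational inequality problem. J Comput Appl Math 60:237–252

Valentine FA (1945) A Lipschitz condition preserving extension for a vector function. Amer J Math 67:83–93

Yang J, Liu H (2019) Strong convergence result for solving monotone variational inequalities in Hilbert space. Numer Algor 80:741–752
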